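# Orbit Splitting in Symmetry-Aware GFlowNets

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry-aware GFlowNets group graph actions by automorphism orbit instead of by the state they lead to. The two groupings can differ, but this is usually treated as a rare exception. We show that the difference can be large. A single `AddEdge` transition on $n$ nodes can split into more than $n^{0.705}$ orbits, and never into more than $O(n\log n)$. Equivalently, a graph can have $n^{0.705}$ mutually pseudosimilar edges, whereas the best earlier construction known to us gives order $n^{2/3}$. Along a trajectory, the worst-case ratio between transition-level and orbit-level probabilities under a uniform policy is $\exp(\Theta(n^2\log n))$. A published formula that counts node orderings by orbit sizes can be wrong by a factor $(n!)^{\Theta(1)}$.

## 1. Introduction

GFlowNets construct graphs step by step and are trained to sample them in proportion to a reward (Bengio et al., 2021). Their states are isomorphism classes, so the probability of a transition is a sum over all actions with isomorphic results. Kim et al. (2025) avoid this sum. They prove that actions in one orbit lead to one state (their Theorem 4.3) and that it suffices to balance flows orbit by orbit (Theorem 4.4). The whole correction then reduces to scaling the reward by the number of automorphisms.

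However, an orbit need not contain all the actions of a transition. Kim et al. reproduce a six-node example of Ma et al. (2024) in which one transition consists of two orbits, and both papers describe such cases as rare. If Theorem 4.3 had an approximate converse, orbit sums could replace transition probabilities outside the balance equations too, for instance in trajectory likelihoods. The ordering formula of Chen et al. (2021), which Kim et al. quote as exact, already makes this replacement.

In this paper, we measure how far the converse fails. Our contributions are as follows:

- We construct an `AddEdge` transition with more than $n^{0.705}$ orbits. This passes the exponent $2/3$ from the literature on pseudosimilarity, using a symmetric form of threshold secret sharing.
- We construct a trajectory in which almost every step splits into polynomially many orbits. This determines the worst accumulated gap, and the worst error of the ordering formula, up to constants in the exponent.
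- We construct a state in which almost all actions lead to the same next state and yet form $n^{(1-o(1))/\log\log n}$ orbits of equal size.

## 2. Related Work

**Pseudosimilarity.** Two nodes, or two edges, are *pseudosimilar* if they lie in different orbits and their deletions give isomorphic graphs. Harary and Palmer (1966) exhibited the phenomenon, and Kimble et al. (1981) studied large mutually pseudosimilar sets. Nesting a small example inside itself gives polynomially large sets, an idea that goes back to Krishnamoorthy and Parthasarathy (1975). Lauri (1996; 2003) uses the affine group of $\mathbb F_8$ to obtain $k$ mutually pseudosimilar pendant nodes, and hence pendant edges, on $O(k^{3/2})$ nodes. We know of no better bound for edges. We borrow both the nesting and this group. Our additional gates combine the linear gadgets of Cai et al. (1992) with threshold secret sharing (Shamir, 1979), composed along a tree as in Benaloh and Leichter (1988).

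**Repeated and dominant deletions.** Ivanov (2026b) constructs chains of $n-o(n)$ node deletions with a pseudosimilar pair at every step. These accumulate a factor $2^{n-o(n)}$, which we raise to $n^{\Omega(n)}$. In the opposite direction, Andersen et al. (1992) prove that a graph has exactly two isomorphism types of edge-deleted subgraphs if and only if it has exactly two edge orbits. Our use of many twin nodes on a small controlling graph resembles that of Ivanov (2026a).

## 3. Preliminaries

### 3.1. Graph Theory

Graphs are finite, simple, undirected and without attributes. We write $\mathrm{Aut}(G)$ for the automorphism group, and $\mathrm{Orb}(G,u)$ for the orbit of a node or an unordered pair $u$. Color refinement computes the coarsest node coloring in which equally colored nodes have the same number of neighbors of each color. Logarithms are to base 2.

### 3.2. Generative Flow Networks

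A state is an isomorphism class $s=[G]$, and `AddEdge` replaces $G$ by $G+e$. Following Kim et al., $p_{\mathcal A}(s'\mid s)$ is the total probability of the actions that lead from $s$ to $s'$, while $p_{\bar{\mathcal A}}(a\mid s)$ is the total probability of one orbit $a$. The backward probabilities $q_{\mathcal A}$ and $q_{\bar{\mathcal A}}$ are defined in the same way. A policy is *uniform* if all edge actions available in a graph have equal probability.

## 4. The Orbit Splitting Problem

### 4.1. Problem Definition

For a transition $G'=G+e$, let

$$\mathrm{Fwd}=\{f\notin E(G): G+f\cong G'\},\qquad \mathrm{Back}=\{f\in E(G'): G'-f\cong G\}.$$

**Definition 4.1 (Splitting number and gap).** The *splitting number* $\kappa$ is the number of orbits of $\mathrm{Aut}(G')$ on $\mathrm{Back}$. The *gap* is $\rho=|\mathrm{Back}|/|\mathrm{Orb}(G',e)|$.

One edge from each orbit gives $\kappa$ mutually pseudosimilar edges. Orbit equivalence agrees with transition equivalence on this transition exactly when $\kappa=1$.

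### 4.2. Properties of Split Transitions

The first lemma is a consequence of Lemma 4.5 of Kim et al.

**Lemma 4.2.** Using $\mathrm{Aut}(G)$ and $\mathrm{Fwd}$ gives the same $\kappa$ and $\rho$. Under uniform policies, the orbit $a$ of $e$ satisfies

$$\rho=\frac{p_{\mathcal A}(s'\mid s)}{p_{\bar{\mathcal A}}(a\mid s)}=\frac{q_{\mathcal A}(s\mid s')}{q_{\bar{\mathcal A}}(a\mid s')}.$$

A counting argument in the spirit of Müller (1977) bounds both quantities.

**Lemma 4.3 (Upper bound).** On $n$ nodes, $\kappa,\rho\le 1+\log n!$.

## 5. Lower Bounds

In this section, we show that splitting can be large, can persist along a trajectory, and can affect almost every action of a state. All proofs are in the appendices.

**Theorem 5.1 (One transition).** There is an `AddEdge` transition between connected graphs with at most $n$ nodes for which

$$\kappa,\rho\ \ge\ n^{\gamma-o(1)},\qquad \gamma=\frac{\log 24}{\log(32\sqrt8)}=0.7053\ldots$$

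The construction uses both endpoints of an edge. A pendant node needs $w$ attachment points to record one of $w$ values, but an edge needs only $2\sqrt w$. We store such values at the leaves of a tree and use them to destroy automorphisms higher up. Deleting a suitable edge erases just enough information to hide where it was.

The difficulty is to relay the values upward although some leaves have no edge. We use a threshold scheme that tolerates two missing inputs out of eight and commutes with the affine group of $\mathbb F_8$. Each stage multiplies the number of orbits by $24$, the number of leaves by $32$, and the size of a leaf by about $\sqrt8$.

**Implication.** No converse of Theorem 4.3 of Kim et al. holds, even up to a factor $n^{0.705}$.

For the next two results, let $\delta=\frac{\log 72}{7\log 7}=0.3139\ldots$

**Theorem 5.2 (A whole trajectory).** There is an `AddEdge` trajectory from $n$ isolated nodes to $K_n$ in which all but $o(n^2)$ steps have $\kappa,\rho\ge n^{\delta-o(1)}$. Consequently, over all `AddEdge` trajectories on $n$ nodes,

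$$(\delta-o(1))\binom n2\log n\ \le\ \max\ \log\prod_i\rho_i\ \le\ (1+o(1))\binom n2\log n .$$

**Implication.** The automorphism correction is at most $n!$, while the accumulated gap can be $\exp(\Theta(n^2\log n))$. Under uniform policies, the forward and backward gaps cancel by Lemma 4.2. A quantity that uses only one direction has no such protection.

The ordering formula is such a quantity. For an ordering $v_1,v_2,\dots$ of the nodes of $G$, let $G_i=G[v_1,\dots,v_i]$. Let $\Pi$ be the set of orderings $\pi$ with $G[\pi_1,\dots,\pi_i]\cong G_i$ for all $i$. Theorem 1 of Chen et al. (2021) asserts that $|\Pi|=\prod_i|\mathrm{Orb}(G_i,v_i)|$. If this held, both of the following would equal 1:

$$M_1=\frac{|\Pi|}{\prod_i|\mathrm{Orb}(G_i,v_i)|},\qquad M_2=\sum_{\pi\in\Pi}\ \prod_i\frac1{|\mathrm{Orb}(G[\pi_1,\dots,\pi_i],\pi_i)|}.$$

A single pseudosimilar pair already contradicts the formula. The next theorem gives the size of the error.

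**Theorem 5.3 (Node orderings).** For graphs with at most $n$ nodes, $M_1,M_2\le n!$. Some connected graph with at most $n$ nodes has an ordering with

$$M_1,M_2\ \ge\ (n!)^{\delta-o(1)}.$$

This lower bound also holds when orbits are replaced by color refinement classes.

**Implication.** The likelihood of Chen et al. counts the probability of a graph sequence $M_2$ times. A model that always generates this sequence is therefore assigned a likelihood of at least $(n!)^{\delta-o(1)}$. Their color refinement approximation, which is intended as a lower bound on the likelihood, has the same problem.

**Theorem 5.4 (Almost all actions).** There is a graph with at most $n$ nodes in which $n^{(1-o(1))/\log\log n}$ orbits of `AddEdge` actions have equal size, lead to the same state, and together contain a $1-o(1)$ fraction of all `AddEdge` actions.

**Implication.** If an edge is added uniformly at random, one transition has $p_{\mathcal A}\to1$ while every orbit has $p_{\bar{\mathcal A}}\to0$.

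## 6. Illustrative Example

The last three theorems come from nesting small examples of the following kind. Let $P$ be a permutation group on $\{0,\dots,m-1\}$, and let $I_j=\{0,\dots,j-1\}$. For $0\le j<m$, let $P_j$ be the setwise stabilizer of $I_{j+1}$, and define

$$D_j=\{x\in I_{j+1}:\ I_{j+1}\setminus\{x\}\text{ is a $P$-image of }I_j\}.$$

Write $\kappa_j$ for the number of $P_j$-orbits on $D_j$.

Let $P^{(7)}$ consist of the 21 maps $x\mapsto\lambda x+d$ on $\mathbb Z_7$ with $\lambda\in\{1,2,4\}$. It gives the following values.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $D_j$ | $I_1$ | $I_2$ | $I_3$ | $\{0,3\}$ | $\{0,2,4\}$ | $I_6$ | $I_7$ |
| Size of each orbit | 1 | 1 | 1 | 1 | 1 | 3 | 7 |
| $\kappa_j$ | 1 | 2 | 3 | 2 | 3 | 2 | 1 |

The group is transitive on points and on unordered pairs, and the images of $I_3$ are the three-term arithmetic progressions. These facts give the sets $D_j$, after taking complements when $j\ge4$.

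An element of order 7 preserves no proper nonempty set. An element of order 3 has one fixed point and two 3-cycles, which are translates of $\{1,2,4\}$ and $\{3,5,6\}$. Neither is a progression. Hence $I_2,\dots,I_5$ have trivial stabilizers, and the orbit sizes follow. The product of the $\kappa_j$ is 72, which is the source of $\delta$.

## 7. Discussion and Conclusion

Kim et al. proved that orbits suffice for balancing flows, and nothing here contradicts that result. Our examples show that it cannot be strengthened to say that orbit probabilities approximate transition probabilities.

The trajectory and ordering bounds are tight up to constants in the exponent. The single-transition bound is not known to be tight: the true exponent lies between $0.7053$ and $1$. Our method also leaves open whether pendant nodes can exceed the exponent $2/3$. Finally, the examples are worst cases with large constants, and they do not suggest that splitting is common among small molecules.

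## A. Proofs for Section 4

### A.1. Proof of Lemma 4.2

Consider pairs $(H,f)$ with $f\in E(H)$, $H\cong G'$ and $H-f\cong G$. Their isomorphism classes correspond bijectively to the orbits on $\mathrm{Back}$, and also to the orbits on $\mathrm{Fwd}$. The pair $f$ has the same stabilizer in $\mathrm{Aut}(H)$ as in $\mathrm{Aut}(H-f)$. By the orbit–stabilizer theorem, corresponding orbits have sizes in the fixed ratio $|\mathrm{Aut}(G')|:|\mathrm{Aut}(G)|$. Both claims follow. ∎

### A.2. Proof of Lemma 4.3

Let $k=\min(|\mathrm{Fwd}|,|\mathrm{Back}|)$, so that $\kappa,\rho\le k$ by Lemma 4.2. The labeled copies of $G$ and $G'$ induce a subgraph of the hypercube $\{0,1\}^{\binom n2}$ with at most $2\cdot n!$ vertices and minimum degree $k$.

A nonempty subgraph of a hypercube with minimum degree at least $k$ has at least $2^k$ vertices. Indeed, for $k\ge1$, splitting along the coordinate of any edge gives two nonempty parts of minimum degree at least $k-1$, and induction applies. Thus $2^k\le2\cdot n!$. ∎

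## B. Encoding Structures as Graphs

A *structure* is a finite set of elements with named relations (sets of tuples) and a set of *links* (unordered pairs of elements). Its *size* is the number of elements plus the total length of the tuples. We use a standard encoding.

1. Take a node of label 1 for each element and a node of label 2 for each tuple.
2. For each position of each tuple, add a node adjacent to the tuple and to the element in that position. Its label, at least 3, names the relation and the position.
3. Turn each link into an edge.
4. Replace each label $i$ by $i+2$ pendant paths of length two.

With $\Lambda$ labels, this gives $O(\Lambda\cdot\text{size})$ nodes and, apart from links, $O(\Lambda\cdot\text{size})$ edges. In Appendix D we also add *tokens*, which are unlabeled nodes adjacent only to elements or to other tokens.

**Lemma B.1.** Suppose no token of degree two has a neighbor of degree one. Then color refinement determines the labels and the set of tokens, and isomorphisms preserve them. Without tokens, isomorphisms of encodings induce exactly the isomorphisms of the structures.

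*Proof.* Labeled nodes have degree at least three. Hence the middle nodes of the pendant paths are exactly the nodes of degree two with a neighbor of degree one. Counting adjacent middle nodes recovers each label, and the nodes that are neither labeled nor on these paths are the tokens. The labels recover the relations, and the links are the edges between elements. Conversely, a structure isomorphism extends to all auxiliary nodes. ∎

## C. Proof of Theorem 5.1

### C.1. The Construction

Let $\mathbb F=\mathbb F_8$ and fix $\omega\in\mathbb F\setminus\{0,1\}$. Fix an additive subgroup $T\subset\mathbb F$ of order 4 with $1\notin T$. For $y=(y_x)_{x\in\mathbb F}\in\mathbb F^8$, put

$$\sigma_0(y)=\sum_x y_x,\qquad\sigma_1(y)=\sum_x x\,y_x,\qquad\sigma_2(y)=\sum_x x^2y_x .$$

We use two facts.

**(F1)** The 56 affine maps $x\mapsto\lambda x+d$, $\lambda\ne0$, act transitively on the 3-subsets of $\mathbb F$. A nonidentity map is either a translation, with four 2-cycles, or has one fixed point and one 7-cycle. Neither kind preserves a 3-set, so an orbit has size $56=\binom83$.

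**(F2)** Any values of $(\sigma_0,\sigma_1,\sigma_2)$ are attained by a vector supported on $\{0,1,\omega\}$, because the Vandermonde matrix is invertible.

**Tree.** Fix an even $L\ge2$ and take a rooted tree of height $2L$. For $1\le j\le L$, *stage* $j$ consists of the nodes at heights $2j-1$ and $2j$.

- A node $v$ at height $2j-1$ is an *affine node*, with children $v_x$ for $x\in\mathbb F$.
- A node $v$ at height $2j$ is a *sum node*, with children $v_x$ for $x\in T$.

**Registers and ports.** There are $L$ *channels* $c=1,\dots,L$. A *register* is a set of new elements assigned to a node and a channel.

- A leaf has a register that is a copy of $\mathbb F$ in every channel.
- A node of stage $j$ has a register that is a copy of $\mathbb F$ in every channel $c>j$.
- An affine node of stage $j$ also has a register in channel $j$, which is a copy of $T$.

Each leaf also has two sets of *ports*, each a copy of $\mathbb F^{L/2}$. The coordinates of the first set are indexed by the channels $c\le L/2$, and those of the second by the remaining channels. The elements of the structure are the tree nodes, the register elements and the ports.

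**Relations.** We include the parent relation. For each channel, one relation joins register elements to their node, and another joins a port to the register element of its leaf named by its coordinate in that channel.

At an affine node we include all tuples $(v_{\lambda x+d})_{x\in\mathbb F}$ with $\lambda\neq0$. At a sum node we include all tuples $(v_{x+d})_{x\in T}$ with $d\in T$. These relations permit exactly the affine permutations of the children of an affine node, and exactly the translations of the children of a sum node.

Finally, a node $v$ of stage $j$ has a *gate* in each channel $c\ge j$. A gate is a family of sets. Each set contains one element $y_x$ from the channel-$c$ register of each child $v_x$, together with the outputs in the table. There is one set for each $y$ satisfying the condition.

| Node | Channel | Condition on $y$ | Output in the register of $v$ | Output child |
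|---|---|---|---|---|
| affine | $c>j$ | $\sigma_0=\sigma_2=0$ | $\sigma_1(y)$ | none |
| affine | $c=j$ | $\sigma_0=0,\ \sigma_1\in T$ | $\sigma_1(y)$ | $v_{\sigma_2(y)}$ |
| sum | $c>j$ | none | $\sum_x y_x$ | none |
| sum | $c=j$ | none | none | $v_{\sum_x y_x}$ |

In the last row, every $y_x$ lies in $T$. We use one relation for each row and channel, and enter each set in all its orderings.

**Links.** We define structures $A_h$ and $B_h$ on the subtree of height $h$. They differ only in their links.

- $A_0$ has one link, between the two all-zero ports. $B_0$ has none.
- At an affine root, $A_h$ has $B_{h-1}$ at the children $0,1$, and $B_h$ has $B_{h-1}$ at the children $0,1,\omega$. All other children carry $A_{h-1}$.
- At a sum root, $A_h$ has $A_{h-1}$ at every child. $B_h$ has $B_{h-1}$ at child $0$ and $A_{h-1}$ elsewhere.

By induction, $A_h$ has exactly one more link than $B_h$, so the two are not isomorphic. Call a link of $A_h$ *active* if every subtree containing it is of type $A$. Then $A_{2L}$ has $(6\cdot4)^L=24^L$ active links.

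An isomorphism at positive height consists of a permitted permutation of the children, isomorphisms between the corresponding child subtrees, and a permutation of each root register. The only further requirement is that the root's gates are preserved. As gates are finite, it suffices to map each gate into itself.

### C.2. Changing a Register

**Lemma C.1.** Fix a register of the root, in channel $c$. Each of the following maps on it extends to an automorphism that fixes the other root registers pointwise.

1. In $A_h$ or $B_h$, if the register is a copy of $\mathbb F$: multiplication by any $\mu\ne0$.
2. In $B_h$: addition of any element $t$ of the register.

*Proof.* For (1), multiply every channel-$c$ register of the subtree, and the corresponding port coordinates, by $\mu$. All inner nodes of the subtree have stage less than $c$. Their channel-$c$ gates are therefore defined by homogeneous $\mathbb F$-linear equations and are preserved. The zero ports are fixed, so the links are preserved too.

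For (2), use induction on $h$. A leaf of type $B$ has no link, so its register and the corresponding port coordinate can be translated freely. At a sum root, add $t$ to the channel-$c$ register of child $0$, which has type $B$.

At an affine root, use (F2) to choose $u$ supported on $\{0,1,\omega\}$ with $(\sigma_0,\sigma_1,\sigma_2)(u)=(0,t,0)$. These three children have type $B$, so we may add $u_x$ to the channel-$c$ register of child $x$. This adds $t$ to $\sigma_1$ and leaves $\sigma_0$ and $\sigma_2$ unchanged. If $c$ is the stage of the root, then $t\in T$, so the condition $\sigma_1\in T$ is preserved as well. ∎

### C.3. All Active Deletions Agree

**Lemma C.2.** For every active link $e$ of $A_h$, there is an isomorphism $A_h-e\to B_h$ that fixes the root registers pointwise.

*Proof.* The case $h=0$ is immediate. Otherwise, let the root have stage $j$, and let $e$ lie below child $z$. Apply the induction hypothesis to that child and the identity elsewhere. This preserves the root's gates, so we may assume that child $z$ carries $B_{h-1}$.

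*Sum root.* Move child $x$ to position $x+z$ by the identity map between the copies. The child of type $B$ arrives at position $0$. Add $z\in T$ to its channel-$j$ register, using Lemma C.1(2). Sums in channels $c>j$ are unchanged. In channel $j$, both the sum and the index of the output child increase by $z$. Hence all gates are preserved.

*Affine root.* The children of type $B$ are $0,1,z$. By (F1), choose $\psi(x)=\lambda x+d$ mapping this set onto $\{0,1,\omega\}$. Move child $x$ to position $\psi(x)$, and multiply each of its root registers by $\lambda^{-1}$. Lemma C.1(1) allows this, because all these registers are copies of $\mathbb F$.

A vector $y$ with $\sigma_0(y)=0$ becomes $y'$, where $y'_{\psi(x)}=\lambda^{-1}y_x$. Since $\psi(x)^2=\lambda^2x^2+d^2$,

$$\sigma_0(y')=0,\qquad\sigma_1(y')=\sigma_1(y),\qquad\sigma_2(y')=\lambda\,\sigma_2(y).$$

Thus the gates in channels $c>j$ are preserved.

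In channel $j$, also add a vector supported on $\{0,1,\omega\}$ with $(\sigma_0,\sigma_1,\sigma_2)=(0,0,d)$. This is possible by (F2) and Lemma C.1(2). The new value of $\sigma_2$ is $\psi(\sigma_2(y))$, which is the new position of the output child. Hence this gate is preserved too. ∎

### C.4. No Two Active Links Are Similar

**Lemma C.3.** Every automorphism of $A_h$ fixes the zero of each root register and fixes every active link.

*Proof.* For $h=0$, the unique link is preserved. Its endpoints use different channels, so both are fixed, and so are all their coordinates.

Let $h>0$, let the root $v$ have stage $j$, and let $\varphi$ be an automorphism. It maps children of type $A$ to children of type $A$. After identifying the copies, each such map is an automorphism of $A_{h-1}$. By induction, it sends the zeros of the child's registers to zeros.

*Sum root.* All children have type $A$, so in every gate the all-zero input is mapped to itself. Its outputs are therefore fixed. These outputs are the zeros of the root registers and the child $v_0$. A translation fixing $0$ is trivial, so every child is fixed.

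*Affine root.* The permutation of the children preserves $\{0,1\}$, so it is $x\mapsto x+d$ with $d\in\{0,1\}$. In any channel, the all-zero input is mapped to a valid input $y$ supported on $\{0,1\}$. The condition $\sigma_0(y)=0$ gives $y_0=y_1=\eta$ for some $\eta$, and then

$$\sigma_1(y)=\sigma_2(y)=\eta .$$

In a channel $c>j$, the condition $\sigma_2=0$ gives $\eta=0$, so the zero of the root register is fixed. In channel $j$, the output child $v_0$ is mapped to $v_d$, so $\eta=d$. The condition $\sigma_1\in T$ now gives $d\in T\cap\{0,1\}=\{0\}$. Thus this zero is fixed too, and so is every child.

In both cases, $\varphi$ restricts to an automorphism of each child of type $A$. By induction, it fixes their active links. ∎

### C.5. Counting

The tree has $32^L$ leaves and $O(32^L)$ nodes. Each node has $O(L)$ registers and gates, all of bounded size. Each leaf has $2\cdot8^{L/2}$ ports, and each port lies in $L/2$ tuples. There are $O(L)$ labels. Hence the encoding $G'$ of $A_{2L}$ has at most $CL^2(32\sqrt8)^L$ nodes, for an absolute constant $C$. It is connected even without its links.

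By Lemmas B.1, C.2 and C.3, the $24^L$ active links are edges of $G'$ with isomorphic deletions, and each forms an orbit by itself. For any one of them, the transition $G'-e\to G'$ has $\kappa,\rho\ge24^L$. Choosing the largest even $L$ with $CL^2(32\sqrt8)^L\le n$ gives $24^L\ge n^{\gamma-o(1)}$. ∎

## D. Proofs of Theorems 5.2–5.4

### D.1. Towers

We use the notation of Section 6. Take the complete $m$-ary tree of height $L$ with its parent relation. For each inner node $v$ and each $g\in P$, add the tuple $(v_{g(0)},\dots,v_{g(m-1)})$. Let $Y(P,L)$ be the encoding of this structure. Its automorphisms induce on the leaves exactly the iterated wreath product $W$, in which the children of each node are permuted independently by $P$.

There are $N=m^L$ leaves. A leaf has an address $(x_1,\dots,x_L)$, read from the root, and the number $x_1+x_2m+\dots+x_Lm^{L-1}$. Let $S_t$ be the set of leaves numbered below $t$. For $0\le t<N$ with digits $t_1,\dots,t_L$ in this convention, put

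$$D(t)=D_{t_1}\times\dots\times D_{t_L},\qquad \kappa(t)=\kappa_{t_1}\cdots\kappa_{t_L}.$$

Leaf number $t$ belongs to $D(t)$.

**Lemma D.1.** Let $x\in D(t)$.

1. We have $x\in S_{t+1}$, and some element of $W$ maps $S_{t+1}\setminus\{x\}$ to $S_t$.
2. The orbit of $x$ under the stabilizer of $S_{t+1}$ in $W$ is $P_{t_1}x_1\times\dots\times P_{t_L}x_L$.
3. Attach $r+1$ pendant tokens to each leaf in $S_{t+1}$ and $r$ to each other leaf. Then the color refinement class of $x$ is contained in this product.

*Proof.* Write $t=t_1+mt'$. The set $S_{t+1}$ restricts to $S_{t'+1}$ on the children in $I_{t_1+1}$, which we call *heavy*, and to $S_{t'}$ on the others. The same holds for $S_t$ with $I_{t_1}$ in place of $I_{t_1+1}$. We prove (1) and (2) by induction on $L$, the case $L=0$ being trivial.

For (1), child $x_1$ is heavy. By induction, after deleting $x$ we can map its set to $S_{t'}$. The remaining heavy children form $I_{t_1+1}\setminus\{x_1\}$, and an element of $P$ maps this set to $I_{t_1}$.

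For (2), an element stabilizes $S_{t+1}$ exactly when it permutes the children by an element of $P_{t_1}$ and its map on each child stabilizes that child's set. Apply induction to child $x_1$.

For (3), the color of a tree node determines the number of tokens below it and the color of its parent. Let $x'$ be a leaf with the color of $x$, and let $v,v'$ be their ancestors at depth $i-1$. On every subtree, $S_{t+1}$ restricts to an initial segment, which is determined by its size. So $v$ and $v'$ carry the same segment, and both have heavy children $I_{t_i+1}$.

The child $v_{x_i}$ occupies position $x_i$ of the identity tuple, whose heavy positions are $I_{t_i+1}$. The equally colored child $v'_{x'_i}$ must then occupy position $x_i$ of a tuple with the same heavy positions. If that tuple comes from $g\in P$, then $g\in P_{t_i}$ and $x'_i=g(x_i)$. ∎

In the next two proofs, $P=P^{(7)}$, and $N=7^L$ is the largest power of 7 not exceeding $n/\log^2n$. The tower has $O(N)$ nodes and edges. By the table in Section 6, $D(t)$ splits into $\kappa(t)$ orbits of equal size. The digits of a uniformly random $t$ are independent and uniform, so

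$$\prod_{t<N}\kappa(t)=72^{LN/7}=N^{\delta N}.\tag{1}$$

By the law of large numbers, all but $o(N)$ values of $t$ satisfy

$$\kappa(t)\ge N^{\delta-o(1)}=n^{\delta-o(1)}.\tag{2}$$

### D.2. Proof of Theorem 5.2

Take $J=\lceil\log n\rceil$ disjoint towers $Y_1,\dots,Y_J$, and name their roots by distinct unary relations. They use $O(JN+J^2)=o(n)$ nodes. Attach $K$ pendant tokens to every leaf, with $K$ as large as $n$ nodes allow. Fewer than $JN=o(n)$ nodes remain, and these are left isolated for now. Let $Z_j$ be the set of tokens on $Y_j$.

The trajectory has three phases.

1. Add the $O(n)$ edges of the graph just described.
2. For each pair $i<j$ in turn, and each $z\in Z_i$ in turn, join $z$ to all of $Z_j$ in $K$ rounds. A round visits the leaves of $Y_j$ in numerical order and joins $z$ to one new token at each leaf.
3. Add all remaining edges.

The third phase has $O(n^2/J)+o(n^2)=o(n^2)$ steps, so it suffices to study the second. Lemma B.1 applies throughout that phase, since adjacent tokens both have degree at least two.

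Consider the graph $G'$ just after leaf $t$ of round $r\in\{0,\dots,K-1\}$. The node $z$ has $r+1$ neighbors at each leaf of $S_{t+1}$ and $r$ at each other leaf of $Y_j$. There are no edges inside $Z_j$, and every node outside $Y_j\cup Z_j\cup\{z\}$ is adjacent to all or none of $Z_j$. We may therefore apply any element of $W$ to $Y_j$, match the tokens of corresponding leaves arbitrarily, and fix everything else. This changes only the edges at $z$. By Lemma D.1(1), $\mathrm{Back}$ contains the $(r+1)|D(t)|$ edges from $z$ to tokens on $D(t)$.

Every automorphism of $G'$ preserves each tower and its set of tokens. Unless this is the last step for $z$, it is the only node of $Z_i$ adjacent to some but not all of $Z_j$, and is therefore fixed. So every automorphism induces an element of $W$ stabilizing $S_{t+1}$. By Lemma D.1(2), each of the edges above has an orbit of size at most $(r+1)|D(t)|/\kappa(t)$. Hence $\kappa,\rho\ge\kappa(t)$. At the last step for $z$, we have $\kappa(t)=1$ and the bound is trivial.

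The first claim now follows from (2). Since $\rho\ge1$ at every step, it implies the lower bound on the product. The upper bound follows from Lemma 4.3, as a trajectory has at most $\binom n2$ steps. ∎

### D.3. Proof of Theorem 5.3

Let $X_i=\{v\in V(G_i):G_i-v\cong G_{i-1}\}$. Choosing the nodes of an ordering from last to first gives

$$M_1=\prod_i\frac{|X_i|}{|\mathrm{Orb}(G_i,v_i)|},\qquad M_2=\prod_i\ \sum_{v\in X_i}\frac1{|\mathrm{Orb}(G_i,v)|}.$$

The same identities hold with color refinement classes, whose sizes are also isomorphism invariants. In all cases the $i$-th factor lies between $1/i$ and $i$, which proves the upper bound.

For the lower bound, list the nodes of one tower in any order. Then add $K$ rounds of pendant tokens, each round visiting the leaves in numerical order. Take $K$ as large as $n$ nodes allow, so that $KN=n-o(n)$.

Just after leaf $t$ of round $r$, the set $X_i$ contains the $(r+1)|D(t)|$ tokens on $D(t)$, by Lemma D.1(1). These include $v_i$. By Lemma D.1(3), each has a color class, and hence an orbit, of size at most $(r+1)|D(t)|/\kappa(t)$. This step therefore contributes at least $\kappa(t)$ to both products.

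The $O(N)$ steps inside the tower contribute at least $n^{-O(N)}$ in total. By (1),

$$M_1,M_2\ \ge\ n^{-O(N)}N^{\delta KN}=(n!)^{\delta-o(1)}.\qquad∎$$

### D.4. Proof of Theorem 5.4

For large $L$, choose an odd power $m$ of 3 with $L\log L\le m<9L\log L$. Identify $\mathbb F_m$ with $\{0,\dots,m-1\}$, and let $P$ consist of the maps $x\mapsto\lambda x+d$ with $\lambda$ a nonzero square. Since $-1$ is not a square, $P$ is transitive on unordered pairs. Taking complements gives $D_{m-2}=I_{m-1}$. The group $P_{m-2}$ is a point stabilizer, and it has two orbits of size $(m-1)/2$ on this set.

Let every digit of $t$ equal $m-2$. Form $H$ from $Y(P,L)$ by attaching $m^4+1$ pendant tokens to each leaf in $S_{t+1}$ and $m^4$ to each other leaf.

The tree has $O(m^{L-1})$ inner nodes, each with $O(m^2)$ tuples of length $m$, and there are $O(m)$ labels. So $Y(P,L)$ has $O(m^{L+3})$ nodes and edges. The numbers of nodes and edges of $H$ are therefore both $(1+o(1))m^{L+4}$.

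The number of token edges on $D(t)$ is

$$(m^4+1)(m-1)^L\ \ge\ m^{L+4}(1-L/m)=(1-o(1))m^{L+4}.$$

By Lemma D.1(1), their deletions are all isomorphic. Tokens on the same leaf are interchangeable, so by Lemmas B.1 and D.1(2) these edges form exactly $2^L$ orbits of equal size.

The required graph is the complement of $H$, whose `AddEdge` actions are the edge deletions of $H$. Take $L$ as large as $n$ nodes allow. Then $\log n=(1+o(1))L\log L$, and so $2^L=n^{(1-o(1))/\log\log n}$. ∎
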